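# Sample Complexity of Model-free $H_2/H_\infty$ Control of Discrete-time Systems with Multiplicative Noise from Chosen Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many state transitions are needed to solve the infinite horizon stochastic $H_2/H_\infty$ problem when the system matrices and the noise law are unknown. The system has $n\ge2$ states, at most $n$ inputs of each kind, and a positive definite state weight. It has $r\le n$ unmeasured multiplicative noise channels with bounded fourth moments, and no additive noise. The learner chooses the state and inputs of each transition and observes the next state exactly. Suppose that the coupled generalized algebraic Riccati equations (GAREs) are solvable and well conditioned, with fixed norm bounds. For $\varepsilon\le cr^{-10}$, we prove that the minimax number $N^*$ of transitions needed for a stabilizing, strictly attenuating $\varepsilon$-equilibrium satisfies
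$$c\,\big(n\log(1/\varepsilon)+r^3/\varepsilon\big)\le N^*\le C\,r^3\big(n\log(1/\varepsilon)+1/\varepsilon\big).$$
For each fixed $r$, the exact order is therefore $n\log(1/\varepsilon)+1/\varepsilon$. At high accuracy it is $r^3/\varepsilon$, whatever the number of states. The bounds count transitions, not arithmetic operations.

## I. Introduction

Mixed $H_2/H_\infty$ control seeks a feedback that attenuates every disturbance and has the least output energy under the worst one. Limebeer, Anderson and Hendel [2] formulated it as a Nash game. Chen and Zhang [3] and Zhang, Huang and Xie [4] carried the game over to systems with multiplicative noise, where it leads to coupled GAREs. These equations involve the noise matrices, which are hard to obtain when the noise is not measured.

Reinforcement learning (RL) replaces the matrices by data. Al-Tamimi et al. [5] used Q-learning for deterministic $H_\infty$ control. For stochastic linear quadratic control there are methods based on Q-learning [6], policy gradients [7] and semidefinite programming [8]. Jiang, Wang, Zhao and Shi [1] proposed Q-learning for the stochastic $H_2/H_\infty$ problem. If $p$ is the total number of states and inputs, each of their iterations uses at least $p(p+1)/2$ data tuples and averages repeated transitions at each tuple. They close by asking for a reduction in the number of tuples.

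The closest finite-sample results concern identification. Xing et al. [9] estimate the nominal matrices and the full noise covariance by least squares. Coppens and Patrinos obtain an excess cost of order $1/N$ from $N$ samples, with measured noise in [10] and from state data in [11]. In [11], unknown noise directions are handled by assigning one channel to every matrix entry. A two-stage least-squares method appears in [12]. To our knowledge, no earlier work gives matching bounds when the noise directions are unknown, or separates the cost of dimension from the cost of accuracy.

This paper answers the question of [1] for a learner that may choose the starting state of each transition. The contributions are as follows.

1. Under a fourth moment bound and a norm bound, a Q-function matrix can be estimated to spectral accuracy $\delta$ from $O(r^3p\log(r/\delta)+r^3/\delta^2+r^{10})$ transitions (Theorem 1). The dimension multiplies only a logarithm. No stability, controllability or rank condition is needed.
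2. For solvable, well-conditioned GAREs and $\varepsilon\le cr^{-10}$, an $\varepsilon$-solution of the $H_2/H_\infty$ problem can be learned from $O(r^3(p\log(1/\varepsilon)+1/\varepsilon))$ transitions in total (Theorem 2). For fixed $r$, including the case $r=1$ of [1], the conditioning assumption is unnecessary.
3. For $r\le n$ and $\varepsilon\le c/r$, every adaptive learner needs $\Omega(n\log(1/\varepsilon)+r^3/\varepsilon)$ transitions in the worst case, even with Gaussian noise (Theorem 3).

Several ideas come from other fields. Lemma 2 rests on a quantitative form of an argument of Flanders [13] about matrix spaces of bounded rank. Lemma 3 adapts recursive preconditioning [14]. Lemma 5 combines medians of means with VC bounds, as in [16]. Lemma 6 uses the rank inequality behind the information ratio of Russo and Van Roy [15].

Section II states the problem. Section III develops the algorithm and proves the upper bounds. Section IV proves the lower bounds on an explicit plant, and Section V concludes.

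*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms. $X^\dagger$ is the pseudoinverse, and $\operatorname{sym}X=(X+X^T)/2$. $\Pi_S$ is the orthogonal projection onto $S$, and $e_j$ is a coordinate vector. $l^2$ is the space of non-anticipative processes with $\|v\|_2^2=\sum_kE\|v_k\|^2<\infty$. ASMS means asymptotically stable in the mean square. The positive constants $c,C$ may change from line to line and depend only on the bound $\kappa$ introduced below.

## II. Problem formulation and preliminary

Consider the system
$$x_{k+1}=M(\xi_k)z_k,\qquad z_k=\begin{bmatrix}x_k\\u_k\\v_k\end{bmatrix},\qquad M(\xi)=\sum_{j=0}^r\xi^{(j)}M_j. \tag{1}$$
Here $x_k\in\mathcal R^n$ is the state, $u_k\in\mathcal R^{m_1}$ the control, and $v_k\in\mathcal R^{m_2}$ the disturbance. The vectors $\xi_k=(1,\omega_k)$, with $\omega_k\in\mathcal R^r$ and $r\ge1$, are independent and identically distributed. Put $p=n+m_1+m_2$ and $d=r+1$, and write $M=M(\xi_0)$. The system of [1] has $r=1$, $M_0=[A_1\ B_1\ C_1]$ and $M_1=[A_2\ 0\ C_2]$.

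The state weight $Q>0$ and the attenuation level $\gamma$ are known. After rescaling $x$ and $v$, we have $Q=I$ and $\gamma=1$. The performance indices are
$$J_2(x_0,u,v)=\|x\|_2^2+\|u\|_2^2,\qquad J_1(x_0,u,v)=\|v\|_2^2-J_2(x_0,u,v).$$

**Definition 1.** A *query* at $z\in\mathcal R^p$ returns one transition $y=M(\xi)z$ with a fresh, unobserved $\xi$. Queries may be randomized and may depend on earlier answers.

**Definition 2.** A pair of gains $K=(K_1,K_2)$ is an *$\varepsilon$-solution* if the following hold.

1. With $u=K_2x$, system (1) is ASMS both for $v=0$ and for $v=K_1x$.
2. The attenuation is strict: $\sup_{0\ne v\in l^2}J_2(0,K_2x,v)/\|v\|_2^2<1$.
3. For all $x_0$ and all $u,v\in l^2$,
$$J_1(x_0,K_2x,K_1x)\le J_1(x_0,K_2x,v)+\varepsilon\|x_0\|^2,$$
$$J_2(x_0,K_2x,K_1x)\le J_2(x_0,u,K_1x)+\varepsilon\|x_0\|^2.$$

For $\varepsilon=0$ this is the stochastic $H_2/H_\infty$ problem of [1], [4]. For symmetric $P$, let $\mathcal H(P)=E[M^TPM]$. The two Q-function matrices are
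$$H_1(P)=\operatorname{diag}(-I,-I,I)+\mathcal H(P),\qquad H_2(P)=\operatorname{diag}(I,I,0)+\mathcal H(P).$$
With $\Gamma=[I\ K_2^T\ K_1^T]^T$, the coupled GAREs read
$$P_i=\Gamma^TH_i(P_i)\Gamma\ \ (i=1,2),\qquad [H_1(P_1)\Gamma]_v=0,\qquad [H_2(P_2)\Gamma]_u=0, \tag{2}$$
together with $\Delta_1:=[H_1(P_1)]_{vv}>0$. The subscripts select blocks.

Fix a known $\kappa\ge4$. Let $\mathcal D$ be the compact set of tuples $\Theta=(P_1,P_2,K_1,K_2)$ with
$$-\kappa I\le P_1\le0\le P_2\le\kappa I,\qquad \|K_i\|\le\kappa.$$
The *residual* $\rho(\Theta)$ is the largest of five numbers: the norms of the four equation errors in (2), and $\kappa^{-1}-\lambda_{\min}(\Delta_1)$.

**Assumption 1.** $E\xi\xi^T=I$, $E(b^T\xi)^4\le\kappa\|b\|^4$ for all $b$, and $\mathcal H(I)\le\kappa I$.

**Assumption 2.** The residual $\rho$ has a zero in $\mathcal D$.

**Assumption 3.** For some $L\ge1$ and every $\Theta\in\mathcal D$, there is a zero $\Theta^*\in\mathcal D$ of $\rho$ with $\max_i\|P_i-P_i^*\|\le L\rho(\Theta)$.

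**Remark 1.** Solvability must be assumed, since it can fail for small $\gamma$. Uniqueness is not assumed, and we do not use convergence of value iteration. By compactness and the inverse function theorem, Assumption 3 holds for some $L$ if Assumption 2 holds and the Jacobian of (2) is invertible at every zero of $\rho$.

**Problem 1.** Knowing only the dimensions, $r$ and $\kappa$, find an $\varepsilon$-solution with as few queries as possible.

By Minkowski's inequality, Assumption 1 gives $E\|T\xi\|^4\le\kappa\|T\|_F^4$ for every matrix $T$. We also use the following known results.

**Lemma 1.**

(a) [17] Suppose $\zeta\in\mathcal R^D$ satisfies $E\zeta\zeta^T=I$ and $E(b^T\zeta)^4\le3\kappa\|b\|^4$ for all $b$. Then $N\ge CD$ independent copies satisfy $N^{-1}\sum_i\zeta_i\zeta_i^T\ge I/2$ with probability at least $0.99$.

(b) [18] Every compact $\mathcal K\subset\mathcal R^D$ carries a finitely supported probability measure such that $J=E\phi\phi^T$ has range $\operatorname{span}\mathcal K$, and $\phi^TJ^\dagger\phi\le D$ on $\mathcal K$.

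(c) [19] Given $N\ge C\log(2/\beta)$ independent copies of a Euclidean random vector with covariance $\Omega$, its mean can be estimated with error at most $C\sqrt{(\operatorname{Tr}\Omega+\|\Omega\|\log(2/\beta))/N}$, with probability at least $1-\beta$.

(d) [20], [21] Let $f(\alpha,X)$ be a polynomial whose degree in $\alpha\in\mathcal R^h$ is at most four. The sets $\{X:f(\alpha,X)>0\}$ have VC dimension $O(h)$. Hence, with probability at least $0.99$, their frequencies among $Ch$ independent copies of $X$ are all within $1/4$ of their probabilities.

(e) [22] If $g$ is uniform on a convex body and $\ell\ne0$ is affine, then $\Pr\{|\ell(g)|\le t(E\ell(g)^2)^{1/2}\}\le Ct$ for all $t>0$.

## III. Model-free RL with few transitions

The learner first confines the unknown matrices to a small linear space, at a cost logarithmic in the precision. It then estimates second moments inside that space, at a cost independent of $p$.

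Up to the end of the proof of Theorem 1, we divide all answers by $\sqrt\kappa$, so that $\mathcal H(I)\le I$. This affects only constants.

### A. Q-function Setup on a Small Matrix Space

The first lemma uses a pilot signal. A query consists of a large fixed vector $g$ and a small probe. The response to $g$ lies in a subspace $S$ of dimension at most $d$, and it reveals essentially all of the noise that acts outside $S$.

**Lemma 2.** Let $T:\mathcal R^l\to\mathcal R^{l'\times d}$ be linear. Let $B\ge\max(l,d)$ satisfy $\|T(b)\|_F\le B\|b\|$ for all $b$, and let $0<\nu<1$. With probability at least $0.99$, a vector $g\sim N(0,I_l)$ satisfies $\|g\|\le B^C$ and has the following property.

Suppose we are given at most $B$ vectors $y_i^0$ and at most $B$ pairs $(w_i,y_i)$ of the form
$$y_i^0=T(g)\xi_i^0+f_i^0,\qquad y_i=T(g+\nu^3w_i)\xi_i+f_i.$$
Suppose that $\xi_i^0,\xi_i,w_i$ have norm at most $B$, that $f_i^0,f_i$ have norm at most $\nu^4$, and that
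$$\sum_i\xi_i^0\xi_i^{0T}\ge I/2,\qquad\sum_i(\xi_i\otimes w_i)(\xi_i\otimes w_i)^T\ge I/2. \tag{3}$$
From these data one can compute subspaces $S\subset\mathcal R^{l'}$ and $\mathcal V\subset\mathcal R^{l'\times l}$, each of dimension at most $d$. For every unit $\xi$, the matrix of $b\mapsto\Pi_{S^\perp}T(b)\xi$ is within Frobenius distance $B^C\nu$ of $\mathcal V$.

**Proof.** See Appendix A. ∎

We also need to apply Lemma 2 to the transposed system, which cannot be queried. The next lemma supplies substitute data.

**Lemma 3.** Let $a\in\mathcal R^n$ be a unit vector, $R\ge1$ an integer, and $0<\beta\le1/2$. With probability at least $1-\beta$, $CRd^2(p+\log(R/\beta))$ queries yield a matrix $\Lambda$ with
$$\mathcal H(aa^T)\le\Lambda\le2\mathcal H(aa^T)+2^{-R}I.$$

**Proof.** See Appendix B. ∎

**Lemma 4.** Let $0<\eta\le1/2$. From $Cd^3(p+\log(d/\eta))\log(d/\eta)$ queries, one can compute subspaces $S\subset\mathcal R^n$ and $U\subset\mathcal R^p$ of dimension at most $d$, and $\mathcal V\subset\mathcal R^{n\times p}$ of dimension at most $2d$. With probability at least $0.9$, the space
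$$\mathcal W=\mathcal V+\{\Pi_SX\Pi_U:X\in\mathcal R^{n\times p}\}$$
contains matrices $\bar M_j$ with $\sum_j\|M_j-\bar M_j\|_F^2\le\eta^2$.

**Proof.** See Appendix C. ∎

The space $\mathcal W$ satisfies
$$\dim\mathcal W\le2d^2,\qquad\dim\{a^TW:W\in\mathcal W\}\le3d\quad\text{for every }a. \tag{4}$$
Put $\bar M=\sum_j\xi^{(j)}\bar M_j$ and $\Sigma(z,z')=\operatorname{sym}E[Mz(Mz')^T]$. Define $\bar\Sigma$ in the same way from $\bar M$. Then $z^T\mathcal H(P)z'=\operatorname{Tr}P\Sigma(z,z')$, and the Cauchy–Schwarz inequality gives
$$\|\Sigma(z,z')-\bar\Sigma(z,z')\|_*\le3\eta\quad\text{for unit }z,z'. \tag{5}$$

### B. Implementation of the Model-free Algorithm

Two lemmas determine where the remaining queries are placed.

**Lemma 5.** Let $\phi$ be a known continuous map from a compact set $\mathcal T$ into the image of a polynomial map $\psi:\mathcal R^h\to\mathcal R^D$ of degree at most two. Suppose that, for each $t\in\mathcal T$, one query produces a scalar $Y$ with
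$$|EY-\theta^T\phi(t)|\le b,\qquad EY^2\le\kappa,$$
where $\theta$ is unknown and $b$ is known. For $0<\delta\le1$, $CDh/\delta^2$ queries yield $\hat\theta$ such that, with probability at least $0.99$,
$$\sup_t|(\hat\theta-\theta)^T\phi(t)|\le\delta+2\sqrt D\,b.$$

**Proof.** See Appendix D. ∎

Equip the symmetric matrices with the Euclidean norm given by
$$|X|^2=2\|X\|_F^2+(\operatorname{Tr}X)^2=E(a^TXa)^2,\qquad a\sim N(0,I_n).$$
It satisfies $|\operatorname{Tr}X|\le|X|\le\sqrt3\|X\|_*$. Let $\mathcal F$ be the span of the maps $z\mapsto\operatorname{sym}(x(Wz)^T)$, where $x\in\mathcal R^n$ and $W\in\mathcal W$. Its dimension may be large, but it admits a design whose constant depends only on $d$.

**Lemma 6.** There is a probability measure $\pi$ on the unit sphere of $\mathcal R^p$, determined by $\mathcal W$, such that
$$\max_{\|z\|=1}|F(z)|^2\le243\,d\;E_{z\sim\pi}|F(z)|^2\quad\text{for all }F\in\mathcal F.$$

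**Proof.** See Appendix E. ∎

**Theorem 1.** Let Assumption 1 hold, and let $0<\delta,\beta\le1/2$. Each of the following can be achieved with probability at least $1-\beta$.

(i) From $C\big(d^3p\log(d/\delta)+d^8/\delta^2\big)\log(1/\beta)$ queries, one obtains a linear map $\hat{\mathcal H}$ with $\|\hat{\mathcal H}(P)-\mathcal H(P)\|\le\delta\|P\|$ for all symmetric $P$ simultaneously.

(ii) For one given symmetric $P$, $C\big(d^3p\log(d/\delta)+d^3/\delta^2+d^{10}\big)\log(1/\beta)$ queries give $\mathcal H(P)$ with error at most $\delta\|P\|$.

**Proof.** It suffices to reach error $C\delta$ with probability at least $3/4$. Indeed, we may rescale $\delta$, repeat the procedure $C\log(1/\beta)$ times, and keep the estimate whose median distance to the others is least.

We use Lemma 4 with $\eta=\delta/d^2$. Its cost is within both budgets, since $\log^2(d/\delta)\le C(d+\delta^{-2})$.

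(i) Let $(W_i)$ be a basis of $\mathcal W$, and write $\bar M=\sum_i\vartheta_iW_i$. Apply Lemma 5 to the pairs $t=(P,z)$ with $\|P\|\le1$ and $\|z\|=1$, taking
$$\phi(t)=(z^TW_i^TPW_jz)_{i,j},\qquad\theta=(E\vartheta_i\vartheta_j)_{i,j},\qquad Y=y^TPy,$$
where $y$ answers a query at $z$. Here $\psi$ is the identity, $D=h\le4d^4$, and $b=3\eta$ by (5). The map $\hat{\mathcal H}(P)=\operatorname{sym}\sum_{i,j}\hat\theta_{ij}W_i^TPW_j$ has error $C\delta$.

(ii) Splitting $P$ into its positive and negative parts reduces the claim to $0\le P\le I$. Multiplying every answer by $P^{1/2}$ reduces it to $P=I$. We apply Lemma 4 after this reduction and estimate $H=\mathcal H(I)$ in two pieces.

*The quadratic form on $U^\perp$.* For unit $a,z$, put $q(a,z)=E(a^TMz)^2$. Run (i) with accuracy $1/d$ and confidence $0.99$, at cost $C(d^3p\log d+d^{10})$. The known function $q^+(a,z)=z^T\hat{\mathcal H}(aa^T)z+2/d$ then satisfies
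$$q+1/d\le q^+\le q+3/d.$$

Let $(V_i)$ be a basis of $\mathcal V$. On $U^\perp$ we can write $\bar M=\sum_i\vartheta_iV_i$. Apply Lemma 5 to the pairs of unit vectors $(a,z)$ with $z\in U^\perp$, taking
$$\alpha=\frac{(a^TV_iz)_i}{\sqrt{q^+(a,z)}},\qquad\phi=\alpha\otimes\alpha,\qquad\theta=E\,\vartheta\otimes\vartheta,\qquad Y=\frac{(a^Ty)^2}{q^+(a,z)}.$$
Now $h\le2d$, $D\le4d^2$ and $b=3d\eta$, so the cost is $Cd^3/\delta^2$.

Put $\hat\Sigma(z)=\operatorname{sym}\sum_{i,j}\hat\theta_{ij}V_izz^TV_j^T$. The matrix $X=\hat\Sigma(z)-\bar\Sigma(z,z)$ satisfies $|a^TXa|\le C\delta q^+(a,z)$ for all unit $a$. Its range lies in $\mathcal Vz$, so it has at most $2d$ nonzero eigenvalues. Summing over the corresponding orthonormal eigenvectors $a_i$ gives
$$\|X\|_*\le C\delta\sum_i\big(q(a_i,z)+3/d\big)\le7C\delta.$$
By (5), $\operatorname{Tr}\hat\Sigma(z)$ is within $C\delta$ of $z^THz$ for all unit $z\in U^\perp$.

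*The action of $H$ on $U$.* Give $\mathcal F$ the norm $\|F\|_\pi^2=E_\pi|F(z)|^2$, and let $A_zF=F(z)$. Then $E_\pi A_z^*A_z=I$. By Lemma 6, $\|A_z\|^2\le243d$ for unit $z$.

Make $N$ queries at points $w+\sqrt d\,z$, with $w\sim N(0,\Pi_U)$ and $z\sim\pi$ independent. For a unit vector $s\in U$, each answer $y$ gives a sample of
$$X_s=\frac{s^Tw}{2\sqrt d}\,A_z^*(yy^T)\in\mathcal F.$$
Odd Gaussian moments vanish, so $EX_s=E_\pi A_z^*\Sigma(s,z)$. The map $\bar\Sigma(s,\cdot)$ belongs to $\mathcal F$. By (5) and the Cauchy–Schwarz inequality,
$$\|EX_s-\bar\Sigma(s,\cdot)\|_\pi\le6\eta.$$
Moreover, $E[(s^Tw)^2\|y\|^4\mid z]\le Cd^2$. Therefore
$$E\|X_s\|_\pi^2\le Cd^2,\qquad E\langle X_s,F\rangle_\pi^2\le Cd\,\|F\|_\pi^2\quad(F\in\mathcal F).$$

Apply Lemma 1(c) at each point $s$ of a $1/2$-net of the unit sphere of $U$ with at most $5^d$ points. With probability at least $0.99$, all the estimates $\hat F_s$ are within $Cd/\sqrt N$ of $EX_s$. Take $N=Cd^3/\delta^2$. By Lemma 6 and (5), every unit $z\in\mathcal R^p$ satisfies
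$$|\operatorname{Tr}\hat F_s(z)-s^THz|\le C\sqrt d\,\big(d/\sqrt N+\eta\big)\le C\delta.$$

Finally, choose a symmetric $\hat H$ that agrees with both families of estimates within their tolerances. The matrix $H$ itself is one such choice. The net gives $\|(\hat H-H)\Pi_U\|\le C\delta$, and the first piece gives $\|\Pi_{U^\perp}(\hat H-H)\Pi_{U^\perp}\|\le C\delta$. Hence $\|\hat H-H\|\le C\delta$. The total failure probability is at most $0.13$. ∎

The algorithm uses (i) to locate a solution and (ii) to refine the two Q-functions there.

**Algorithm 1.** Procedure for model-free $H_2/H_\infty$ control.

*Input:* $\varepsilon,\beta,r,\kappa$. Set $\delta=c\sqrt\varepsilon$ and $\delta_0=d^{5/2}\delta$. Run each estimator with confidence $1-\beta/3$.

1. Obtain $\hat{\mathcal H}$ from Theorem 1(i) with accuracy $\delta_0$.
2. Let $\Theta^0$ minimize the residual over $\mathcal D$, with $\hat{\mathcal H}$ in place of $\mathcal H$.
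3. From fresh queries, obtain estimates $Z_i$ of $\mathcal H(P_i^0)$, $i=1,2$, by Theorem 1(ii) with accuracy $\delta$.
4. Replace $\mathcal H(P_i)$ by $Z_i+\hat{\mathcal H}(P_i-P_i^0)$. Minimize the resulting residual over those $\Theta\in\mathcal D$ with $\max_i\|P_i-P_i^0\|\le d^{-5/2}$.

*Output:* the gains of the minimizer.

### C. Sample Complexity Analysis and Stability Proof

A small residual guarantees stability and strict attenuation. It costs each player only a second-order loss.

**Lemma 7.** Let Assumption 1 hold, and let $\Theta\in\mathcal D$ satisfy $\rho(\Theta)\le\tau\le c$. Then $K$ is a $C\tau^2$-solution. Moreover, the map $\mathcal A(P)=\Gamma^T\mathcal H(P)\Gamma$ satisfies $\|(\mathrm{id}-\mathcal A)^{-1}\|\le2\kappa$.

**Proof.** See Appendix F. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon,\beta\le1/2$.

(i) Steps 1 and 2 alone, run with $\delta_0=\delta$, return an $\varepsilon$-solution with probability at least $1-\beta$. They use at most $C\big(r^3p\log(r/\varepsilon)+r^8/\varepsilon\big)\log(1/\beta)$ queries.

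(ii) Suppose also that Assumption 3 holds and $\varepsilon\le cL^{-2}r^{-10}$. Then Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\beta$, using at most
$$C\,r^3\big(p\log(1/\varepsilon)+1/\varepsilon\big)\log(1/\beta)$$
queries. Without Assumption 3, the same conclusion holds for all $\varepsilon$ below a positive threshold that depends on the system.

**Proof.** On $\mathcal D$, an error $\tau$ in the matrices $\mathcal H(P_i)$ changes the residual by at most $C\tau$. Comparing $\Theta^0$ with a zero of $\rho$ gives $\rho(\Theta^0)\le C\delta_0$. Part (i) follows from Lemma 7 and Theorem 1(i).

For (ii), Assumption 3 gives a zero $\Theta^*$ with
$$\max_i\|P_i^*-P_i^0\|\le CLd^{5/2}\delta\le d^{-5/2}.$$
Without Assumption 3, a zero within distance $d^{-5/2}$ exists for all small enough $\delta$, by compactness of $\mathcal D$. In both cases $\Theta^*$ is feasible in Step 4.

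On that feasible set,
$$\|Z_i+\hat{\mathcal H}(P_i-P_i^0)-\mathcal H(P_i)\|\le\kappa\delta+\delta_0d^{-5/2}\le C\delta.$$
The output therefore has true residual at most $C\delta$, and Lemma 7 applies. The query bound follows from $d^8/\delta_0^2=d^3/\delta^2$ and $d^{10}\le C/\varepsilon$. ∎

**Remark 2.** No stabilizing initial gain is needed, and the algorithm does not use $L$. Steps 2 and 4 and the design in Lemma 5 involve nonconvex problems. They consume no data, but we do not claim that they can be solved in polynomial time.

## IV. $H_2/H_\infty$ controller design on a two-stage plant

This section shows that no learner can do much better. Write $x=(x',x'')\in\mathcal R^{n-1}\times\mathcal R$. Let $u\in\mathcal R$ and $v\in\mathcal R^m$, with $m\le n-1$. Let $\tilde x$ consist of the first $m$ entries of $x'$, and let $v_1$ be the first entry of $v$. The next state is
$$x'_+=0,\qquad x''_+=u+\tfrac12v_1+\tfrac12\omega^T(Gx'+\lambda v)+\tfrac\mu2\tilde\omega^T\tilde x. \tag{6}$$
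Here $\|G\|\le1$, $\lambda\in[1/2,1]$, $\mu\in\{0,1\}$, and $\omega,\tilde\omega$ are independent $N(0,I_m)$ vectors. The plant has $m(1+\mu)$ channels of $(x,v)$-dependent noise. For $m=1$ and $\mu=0$, it belongs to the class of [1].

Put $D_\lambda=(1-\lambda^2/4)I-e_1e_1^T/8$, and define
$$K_1^*x=\tfrac\lambda4D_\lambda^{-1}Gx',\qquad K_2^*=-\tfrac14e_1^TK_1^*. \tag{7}$$

**Lemma 8.** Every plant (6) satisfies Assumptions 1–3, with a constant $L_0$ that depends only on $\kappa$. For $\varepsilon\le c$, each of its $\varepsilon$-solutions satisfies $\max_i\|K_i-K_i^*\|\le C\sqrt\varepsilon$.

**Proof.** See Appendix G. ∎

**Theorem 3.** Let $n\ge2$, $1\le r\le n$ and $\varepsilon\le c/r$. Suppose that a learner makes at most $N$ queries, and returns an $\varepsilon$-solution with probability at least $7/8$ for every plant (6) with at most $r$ channels. Then
$$N\ge c\big(n\log(1/\varepsilon)+r^3/\varepsilon\big).$$

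**Proof.** It suffices to prove the two terms separately.

*The term $n\log(1/\varepsilon)$.* Take $m=\lambda=1$, $\mu=0$ and $G=g^T$, with $g$ uniform on the unit ball of $\mathcal R^{n-1}$. A query is equivalent to observing $\ell(g)\omega$, where $\ell(g)=g^Tx'+v$. We show that it carries a bounded amount of information, whatever the past. We may assume $\ell\ne0$.

The density $f$ of $\log|\omega|$ is unimodal and smaller than one. As in slice sampling [24], draw $\zeta$ uniformly from $(0,f(\log|\omega|))$. Given $\zeta$, the variable $\log|\omega|$ is uniform on the interval $I_\zeta=\{f>\zeta\}$. Reveal to the learner
$$\zeta,\qquad\operatorname{sign}\ell(g),\qquad Z=\log|\ell(g)|+\log|\omega|.$$
The original answer can be simulated from these data. Their likelihood, as a function of $g$, is a constant times the indicator of a slab. By induction, the posterior of $g$ is always uniform on a convex body.

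Lemma 1(e) and Markov's inequality show that $\log|\ell(g)|$ has posterior variance at most $C$. So $\operatorname{Var}Z\le C$. The variable $\zeta$ has density $t\mapsto|I_t|$ on $(0,1)$, which gives
$$E\log|I_\zeta|=\int_0^1|I_t|\log|I_t|\,dt\ge-1/e.$$
The conditional mutual information of one query is thus at most
$$\log2+\tfrac12\log(2\pi e\operatorname{Var}Z)-E\log|I_\zeta|\le C.$$

By (7) and Lemma 8, the learner locates $g$ within $C\sqrt\varepsilon$ with probability at least $7/8$. An estimate independent of $g$ does so with probability at most $(C\sqrt\varepsilon)^{n-1}$. The data processing inequality gives
$$CN\ge\tfrac78(n-1)\log\frac1{C\sqrt\varepsilon}-\log2,$$
which proves the first term.

*The term $1/\varepsilon$ when $r=1$.* Take $m=1$, $\mu=0$ and $G=\lambda e_1^T$. Then $K_1^*e_1=2\lambda^2/(7-2\lambda^2)$. By Lemma 8, the learner distinguishes $\lambda=1$ from $\lambda=1-C_0\sqrt\varepsilon$ when the constant $C_0$ is large enough. One query has Kullback–Leibler divergence at most $C\varepsilon$ between these plants. Pinsker's inequality gives $N\ge c/\varepsilon$.

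*The term $r^3/\varepsilon$ when $r\ge2$.* Take $m=\lfloor r/2\rfloor$ and $\lambda=\mu=1$. Let the first $m$ columns of $G$ have independent uniform entries $\pm t$, and let the other columns vanish. Set $t^2=C_0\varepsilon/m$. Since $\varepsilon\le c/r$, we have $\|G\|\le tm\le1/10$.

An answer is Gaussian, with known mean and variance $\sigma/4$, where $\sigma=\|Gx'+v\|^2+\|\tilde x\|^2$. Queries with $\tilde x=0$ carry no information. For the others, flipping the entry $(i,j)$ changes $\sigma$ by at most
$$4t|\tilde x_j|\,|(Gx'+v)_i|+4t^2\tilde x_j^2\le\sigma/4.$$
The divergence is at most $C$ times the squared relative change. Summed over all $m^2$ flips, it is at most $C(t^2+mt^4)\le Ct^2$ per query.

Suppose $N\le cm^2/t^2$. By the chain rule, Pinsker's inequality and Assouad's lemma [23], every estimator then gets at least $0.4m^2$ signs wrong on average. However, an $\varepsilon$-solution gives an estimate with $\|\hat G-G\|_F^2\le Cm\varepsilon$. That estimate has at most $Cm\varepsilon/t^2\le m^2/8$ wrong signs, for $C_0$ large enough. Including the failure event, the average is at most $m^2/4$, a contradiction. Thus $N\ge cm^3/\varepsilon$. ∎

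Fix $L\ge L_0$. Consider all systems with $n$ states, $r$ channels and $m_1,m_2\le n$ that satisfy Assumptions 1–3. Let $N^*$ be the least query budget with which some learner returns an $\varepsilon$-solution for each of them with probability at least $7/8$. Theorems 2 and 3 give the main result.

**Corollary 1.** For $n\ge2$, $1\le r\le n$ and $\varepsilon\le cL^{-2}r^{-10}$,
$$c\big(n\log(1/\varepsilon)+r^3/\varepsilon\big)\le N^*\le Cr^3\big(n\log(1/\varepsilon)+1/\varepsilon\big).$$
For fixed $r$, $N^*$ has order $n\log(1/\varepsilon)+1/\varepsilon$. If in addition $n\log(1/\varepsilon)\le1/\varepsilon$, it has order $r^3/\varepsilon$, with constants independent of $n$ and $r$.

**Remark 3.** The learner in [1] draws its transitions at the states of a running trajectory. Theorem 3 applies to that protocol too, but our upper bounds need the freedom to choose the state. The cubic lower bound uses $\lfloor r/2\rfloor$ disturbance inputs, and it uses the requirement to find the worst-case disturbance gain as well as the controller.

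## V. Conclusion

We have bounded the number of chosen transitions needed for well-conditioned $H_2/H_\infty$ control under purely multiplicative noise. For a fixed number of channels, dimension and accuracy contribute the two separate terms $n\log(1/\varepsilon)$ and $1/\varepsilon$, and both are necessary. At high accuracy, the worst-case cost is cubic in the number of channels and does not depend on the number of states. We have not determined the best power of $r$ in the logarithmic term. It also remains open whether the same rates can be reached along a single trajectory.

## VI. Appendix

### A. Proof of Lemma 2

Write $T_0=T(g)$. Let $T_+$ be the part of its singular value decomposition with singular values above $\nu^2$. Let $N_1$ and $N_2$ project onto the orthogonal complements of the column and row spaces of $T_+$.

Take an independent $w\sim N(0,I_l)$. Let $O$ and $O'$ be the partial isometries in the polar decompositions of $T_+$ and $N_1T(w)N_2$. Their column spaces are orthogonal, and so are their row spaces. Hence $\|O\pm O'\|\le1$. Pairing $O\pm O'$ with $T(g\pm\nu w)$ and adding gives
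$$\|T(g+\nu w)\|_*+\|T(g-\nu w)\|_*\ge2\|T_0\|_*-2d\nu^2+2\nu\|N_1T(w)N_2\|_*.$$
Both $g\pm\nu w$ have the law of $\sqrt{1+\nu^2}\,g$. Taking expectations,
$$E\|N_1T(w)N_2\|_*\le\nu\big(d+\tfrac12E\|T_0\|_*\big).$$

Below, $\lesssim$ hides a factor $B^C$. By Jensen's inequality, $\|N_1T(e_j)N_2\|_*\le2E_w\|N_1T(w)N_2\|_*$ for each $j$. By Markov's inequality, with probability at least $0.99$,
$$\|g\|\lesssim1,\qquad\|N_1T(b)N_2\|\lesssim\nu\|b\|\quad\text{for all }b. \tag{8}$$
Fix such a $g$.

Let $S$ be spanned by the $\min(d,l')$ leading left singular vectors of the matrix $[y_i^0]$, and put $\Pi=\Pi_{S^\perp}$. Since $\operatorname{rank}T_0\le d$, we have $\|\Pi[y_i^0]\|\lesssim\nu^4$. The first condition in (3) then gives $\|\Pi T_0\|\lesssim\nu^4$. Since $I-N_1=T_0T_+^\dagger$ and $\|T_+^\dagger\|\le\nu^{-2}$, it follows that $\|\Pi(I-N_1)\|\lesssim\nu^2$. With (8), this yields
$$\|\Pi T(b)N_2\|\lesssim\nu\|b\|. \tag{9}$$

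Let $\hat{\mathcal B}$ minimize, over bilinear maps $\mathcal B:\mathcal R^{l'}\times\mathcal R^l\to\mathcal R^{l'}$, the function
$$\sum_i\|\mathcal B(y_i,w_i)-\nu^{-3}\Pi y_i\|^2+\nu^6\|\mathcal B\|_F^2. \tag{10}$$
We have $\|y_i-T_0\xi_i\|\lesssim\nu^3$ and $\|\nu^{-3}\Pi y_i-\Pi T(w_i)\xi_i\|\lesssim\nu$. So, whenever $\|\mathcal B\|_F\lesssim\nu^{-2}$, the $i$th residual in (10) differs by $\lesssim\nu$ from $\mathcal E_{\mathcal B}(\xi_i,w_i)$, where
$$\mathcal E_{\mathcal B}(\xi,b)=\mathcal B(T_0\xi,b)-\Pi T(b)\xi.$$

The map $\mathcal B(y,b)=\Pi T(b)T_+^\dagger y$ has norm $\lesssim\nu^{-2}$, and for it $\mathcal E_{\mathcal B}(\xi,b)=-\Pi T(b)N_2\xi$. By (9), the minimum of (10) is $\lesssim\nu^2$. Therefore
$$\|\hat{\mathcal B}\|_F\lesssim\nu^{-2},\qquad\sum_i\|\mathcal E_{\hat{\mathcal B}}(\xi_i,w_i)\|^2\lesssim\nu^2.$$
The second condition in (3) gives $\|\mathcal E_{\hat{\mathcal B}}\|_F\lesssim\nu$. Replacing $T_0\xi$ by $\Pi_ST_0\xi$ adds an error $\lesssim\nu^2$. Thus $\mathcal V=\{\hat{\mathcal B}(s,\cdot):s\in S\}$ has the required property. None of the bounds involves $l'$. ∎

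### B. Proof of Lemma 3

The matrix $H=\mathcal H(aa^T)=\sum_jM_j^Taa^TM_j$ has rank at most $d$ and satisfies $H\le I$. Start with $\Lambda=I$.

Suppose that $\Lambda>0$ and $H\le\Lambda$. Then $\tilde H=\Lambda^{-1/2}H\Lambda^{-1/2}$ has trace at most $d$. Query at $\Lambda^{-1/2}w$ with $w\sim N(0,I_p)$, and put $Y=(a^Ty)^2$. We have
$$\tfrac12E[Y(ww^T-I)]=\tilde H,\qquad E[Y^2\mid w]\le\kappa(w^T\tilde Hw)^2.$$
For a unit vector $b$, put $\chi=(b^Tw)^2-1$. Since $E(w^T\tilde Hw)^4\le105d^4$, the Cauchy–Schwarz inequality gives
$$E[Y^2|\chi|^j]\le C^jj!\,d^2\qquad(j\ge1).$$

Let $\hat H$ be the sample mean of $\frac12\min(Y,\tau)(ww^T-I)$, with $\tau=Cd^2$. Its bias is at most $\sup_bE[Y^2|\chi|]/\tau\le1/16$. For $j\ge2$,
$$E|\min(Y,\tau)\chi|^j\le C^jj!\,d^2\tau^{j-2}.$$
Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points. With $Cd^2(p+\log(R/\beta))$ samples, we obtain $\|\hat H-\tilde H\|\le1/8$ with probability at least $1-\beta/R$.

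On this event, $\Lambda'=\Lambda^{1/2}(\hat H+I/4)\Lambda^{1/2}$ satisfies
$$H+\Lambda/8\le\Lambda'\le H+\Lambda/2.$$
Repeating this update $R$ times proves the lemma. ∎

### C. Proof of Lemma 4

*Outputs outside $S$.* Apply Lemma 2 to $T(z)\xi=M(\xi)z$, with $B=(Cdp)^C$. Make $Cd$ queries at $g$. Make $Cdp$ queries at $g+\nu^3w_i$, with independent $w_i\sim N(0,I_p)$.

The vector $\xi\otimes w$ has identity second moment, and
$$E(\xi^TXw)^4=3E\|X^T\xi\|^4\le3\kappa\|X\|_F^4.$$
So Lemma 1(a) gives (3). The norm bounds hold with probability at least $0.99$ by Markov's inequality. The number of queries does not depend on $\nu$. Taking $\nu$ small, we obtain $S$ and a space $\mathcal V_0$ of dimension at most $d$, such that every $\Pi_{S^\perp}M_j$ is within $\eta/(2\sqrt d)$ of $\mathcal V_0$.

*Outputs inside $S$.* Apply Lemma 2 to $T(a)\xi=M(\xi)^Ta$ for $a\in S$, with a fresh Gaussian $g\in S$. Here $T(a)T(a)^T=\mathcal H(aa^T)$, so $\|T(a)\|_F^2\le d\|a\|^2$. We take $B=Cd^2$ and $\nu=\eta/(2\sqrt d\,B^C)$, neither of which depends on $p$.

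Let $(b_i)$ be an orthonormal basis of $S$, and put $\tau=\nu^4/2$. For $a=g$ and for each $a=g+\nu^3b_i$, apply Lemma 3 to $a/\|a\|$, with $R=C\log(d/\eta)$ and $\beta=0.01/(d+1)$. After rescaling, and writing $T=T(a)$, we have
$$TT^T\le\Lambda\le2TT^T+\tau^2I.$$
All eigenvalues of $\Lambda$ after the $d$th are at most $\tau^2$. Write its best approximation of rank at most $d$ as $YY^T$, with $Y\in\mathcal R^{p\times d}$. Then
$$YY^T\le2TT^T+\tau^2I,\qquad TT^T\le YY^T+\tau^2I.$$

Recall that $X_1X_1^T\le X_2X_2^T$ implies $X_1=X_2X_3$ for some $\|X_3\|\le1$. Therefore
$$Y=T\Xi+F,\qquad T=Y\Xi'+F',$$
with $\|\Xi\|\le\sqrt2$, $\|\Xi'\|\le1$ and $\|F\|,\|F'\|\le\tau$. It follows that $\|T(I-\Xi\Xi')\|\le2\tau$.

Thus the known matrix $[Y\ \ 0]$ equals $T\tilde\Xi$, where $\tilde\Xi=[\Xi\ \ I-\Xi\Xi']$, up to column errors of norm at most $\nu^4$. Since $\tilde\Xi\begin{bmatrix}\Xi'\\I\end{bmatrix}=I$, we have $\tilde\Xi\tilde\Xi^T\ge I/2$.

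Use the columns of $[Y\ \ 0]$ as the data of Lemma 2, with $w=b_i$ when $a=g+\nu^3b_i$. Both conditions in (3) hold. After transposing, we obtain $U$ and a space $\mathcal V_1$ of dimension at most $d$, such that every $\Pi_SM_j\Pi_{U^\perp}$ is within $\eta/(2\sqrt d)$ of $\mathcal V_1$.

Put $\mathcal V=\mathcal V_0+\mathcal V_1$. The claim follows from
$$M_j=\Pi_{S^\perp}M_j+\Pi_SM_j\Pi_{U^\perp}+\Pi_SM_j\Pi_U.$$
The failure probability is at most $0.06$. The query count is dominated by the at most $d+1$ uses of Lemma 3. ∎

### D. Proof of Lemma 5

Draw $t$ from the design of Lemma 1(b) for $\phi(\mathcal T)$, and put $X=J^\dagger\phi(t)Y$. For every $s\in\mathcal T$, we have $E(\phi(s)^TJ^\dagger\phi(t))^2\le D$. Hence
$$|\phi(s)^T(EX-\theta)|\le\sqrt D\,b,\qquad E(\phi(s)^TX)^2\le\kappa D.$$

Form $Ch$ independent batch means $X_i$, each from $\lceil32\kappa D/\delta^2\rceil$ queries. Let $\Omega$ be their common covariance. By Chebyshev's inequality, each event
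$$\big(\psi(\alpha)^T(X_i-EX)\big)^2>8\,\psi(\alpha)^T\Omega\,\psi(\alpha)$$
has probability at most $1/8$. By Lemma 1(d), with probability at least $0.99$, every one of these events occurs in fewer than half of the batches.

For all $s$, the median of the numbers $\phi(s)^TX_i$ is then within $\delta/2+\sqrt D\,b$ of $\theta^T\phi(s)$. Choose any $\hat\theta$ that fits all the medians within this tolerance. The triangle inequality finishes the proof. ∎

### E. Proof of Lemma 6

We may assume $\mathcal F\ne\{0\}$. The set of $F\in\mathcal F$ with $\max_{\|z\|=1}|F(z)|=1$ is compact. By the minimax theorem, it suffices to show that every finite mixture $(\mu_i,F_i)$ on this set admits a unit $z$ with $\sum_i\mu_i|F_i(z)|^2\ge1/(243d)$.

Choose unit vectors $z_i$ with $|F_i(z_i)|=1$. For $a\in\mathcal R^n$, define the matrix
$$G_{ij}(a)=\sqrt{\mu_i\mu_j}\;a^TF_i(z_j)a.$$
Each functional $z\mapsto a^TF_i(z)a$ lies in $\{a^TW:W\in\mathcal W\}$. By (4), $G(a)$ has rank at most $3d$. Thus
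$$\Big(\sum_i|G_{ii}(a)|\Big)^2\le\|G(a)\|_*^2\le3d\,\|G(a)\|_F^2. \tag{11}$$

Let $a\sim N(0,I_n)$. By hypercontractivity, a polynomial $f(a)$ of degree two satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$. Hölder's inequality then gives $\|f\|_{L^1}\ge\|f\|_{L^2}/9$. Hence $E\sum_i|G_{ii}(a)|\ge1/9$. Taking expectations in (11),
$$\frac1{81}\le3d\sum_{i,j}\mu_i\mu_j|F_i(z_j)|^2.$$
So some $z_j$ has the required property. ∎

### F. Proof of Lemma 7

*Stability.* The equation for $P_2$ gives $P_2-\mathcal A(P_2)\ge I/2$. Since $0\le P_2\le\kappa I$ and $\mathcal A$ preserves positivity,
$$\sum_{k\ge0}\mathcal A^k(I)\le2\kappa I,\qquad\mathcal A^k(I)\le2\kappa\big(1-\tfrac1{2\kappa}\big)^kI. \tag{12}$$
This proves ASMS for $v=K_1x$, and the bound on $(\mathrm{id}-\mathcal A)^{-1}$.

Let $\mathcal A_0$ be the corresponding map for $v=0$. Take $z=\Gamma x-(0,0,K_1x)$. The equations for $P_1$ and $K_1$, together with $\Delta_1\ge0$, give
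$$z^TH_1(P_1)z\ge x^TP_1x-C\tau\|x\|^2.$$
So $X=-P_1\ge0$ satisfies $X-\mathcal A_0(X)\ge I/2$, and (12) also holds for $\mathcal A_0$.

*Optimality and attenuation.* Let $\bar P_i$ be the exact cost matrices of $K$, so that $\bar P_i=\Gamma^TH_i(\bar P_i)\Gamma$. Then $\|\bar P_i-P_i\|\le2\kappa\tau$. Hence the matrices $R_1=[H_1(\bar P_1)\Gamma]_v$ and $R_2=[H_2(\bar P_2)\Gamma]_u$ have norm at most $C\tau$. The blocks $\bar\Delta_1=[H_1(\bar P_1)]_{vv}$ and $\bar\Delta_2=[H_2(\bar P_2)]_{uu}$ are both at least $I/(2\kappa)$.

Let player $i$ deviate to the input $K_ix+w$. If $i=1$ and $v\in l^2$, then $w\in l^2$ by the stability of $\mathcal A_0$. If $i=2$, we may assume $J_2<\infty$, and again $w\in l^2$. By (12) and Young's inequality, $\|x\|_2\le C(\|x_0\|+\|w\|_2)$. Telescoping $Ex_k^T\bar P_ix_k$ gives
$$J_i-x_0^T\bar P_ix_0=\sum_kE\big[w_k^T\bar\Delta_iw_k+2w_k^TR_ix_k\big]\ge\frac{\|w\|_2^2}{4\kappa}-C\tau^2\|x_0\|^2.$$
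This proves condition 3 of Definition 2. For $i=1$ and $x_0=0$, we have $\|v\|_2\le C\|w\|_2$. Thus $J_1\ge c\|v\|_2^2$, which proves condition 2. ∎

### G. Proof of Lemma 8

*Assumptions 1 and 2.* The noise satisfies the fourth moment bound with constant $3$, and $\mathcal H(I)\le2I$. The gains (7) satisfy $\|K_1^*\|\le2/5$ and $\|K_2^*\|\le1/10$. Direct substitution shows that they solve (2), with
$$P_2^*=I+K_2^{*T}K_2^*+\Gamma^{*T}\mathcal H(I)\Gamma^*,\qquad P_1^*=K_1^{*T}K_1^*-P_2^*.$$
These matrices have the required signs and norm at most $4$, and $\Delta_1\ge I/2$.

*Approximate solutions.* Let $K$ be an $\varepsilon$-solution. Let $-X$ and $Y$ be its costs $J_1$ and $J_2$ from the state $(x',x'')=(0,1)$. Then $Y\ge1$. The deviation $v=0$ shows that $X\ge1-\varepsilon\ge0$.

Start at a unit state $x$, apply $(u,v)$ once, and follow $K$ afterwards. The costs are
$$J_2=1+u^2+Y\,E(x''_+)^2,\qquad J_1=\|v\|^2-1-u^2-X\,E(x''_+)^2.$$
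The quadratic part of $J_1$ in $v$ has matrix $I-\frac X4(e_1e_1^T+\lambda^2I)\le I$. It must be positive semidefinite, so $X(1+\lambda^2)\le4$.

Now take $u=K_2x$, $v=K_1x$ and $b=u+v_1/2$. Neither player can gain more than $\varepsilon$, so
$$\frac{(u+Yb)^2}{1+Y}\le\varepsilon,\qquad\Big\|v-\tfrac X2be_1-\tfrac{X\lambda}4(Gx'+\lambda v)\Big\|^2\le\varepsilon.$$
The first inequality gives $b=v_1/(2(1+Y))+O(\sqrt\varepsilon)$. Substituting this into the second gives
$$\Big[\Big(1-\frac{X\lambda^2}4\Big)I-\frac{Xe_1e_1^T}{4(1+Y)}\Big]v=\frac{X\lambda}4Gx'+O(\sqrt\varepsilon). \tag{13}$$
The smallest eigenvalue of the matrix on the left is at least $1-(\lambda^2+\frac12)/(1+\lambda^2)\ge1/4$.

For $x'=0$, it follows that $u$ and $v$ are $O(\sqrt\varepsilon)$. Hence $X,Y=1+O(\varepsilon)$, and the matrix in (13) equals $D_\lambda+O(\varepsilon)$. For general $x$, (13) and the formula for $b$ now give $\max_i\|K_i-K_i^*\|\le C\sqrt\varepsilon$.

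*Assumption 3.* Let $\rho(\Theta)=\tau\le c$. Lemma 7 and the preceding bound give $\max_i\|K_i-K_i^*\|\le C\tau$. So both $P_i$ and $P_i^*$ satisfy $P=\Gamma^TH_i(P)\Gamma$, for the gains $K$, with error at most $C\tau$. The bound on $(\mathrm{id}-\mathcal A)^{-1}$ gives $\|P_i-P_i^*\|\le C\tau$. For $\tau>c$, the same estimate holds because $\mathcal D$ is bounded. ∎
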